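\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Line Sum and Degree Sequence Optimization\\ with Few Twin Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kouteck\'y and Onn solved the {\em uniform} and {\em monotone} line sum optimization problems in polynomial time. These are problems about degree sequences in a complete bipartite graph, which has two classes of twin vertices. We solve both in polynomial time over every graph or multigraph with any fixed number of twin classes. For $m\times n$ $(0,1)$-matrices whose lines form $k$ monotone chains we obtain time $O((m+n)^{k+3})$, which is faster even in the original case $k=2$. Under the strong exponential time hypothesis this exponent is optimal up to an additive constant.

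\vskip.2cm
\noindent {\bf Keywords:} line sum, degree sequence, majorization, neighborhood diversity, general factor

\vskip.2cm
\noindent {\bf MSC:} 05B20, 05C07, 68Q25, 68Q27, 90C27
\end{abstract}

\section{Introduction}

Write $[n]$ for $\{1,\dots,n\}$, and write $r_i(A)$ and $c_j(A)$ for the sums of row $i$ and of column $j$ of a matrix $A$. Our starting point is the following problem, studied in \cite{KO}.

\vskip.2cm\noindent{\bf Line Sum Optimization.}
The input consists of functions $f_1,\dots,f_m:\{0,\dots,n\}\to\Z$ and $g_1,\dots,g_n:\{0,\dots,m\}\to\Z$. Minimize over $A\in\{0,1\}^{m\times n}$ the value
$$\sum_{i=1}^m f_i(r_i(A))+\sum_{j=1}^n g_j(c_j(A))\ .$$

We treat it within a wider problem. Let $H$ be a loopless multigraph on $V$, with $H(u,v)$ edges between $u$ and $v$ and with maximum degree $\Delta$. Put $N:=|V|+\Delta$. A {\em subgraph} $G\subseteq H$ is a multigraph on $V$ with $G(u,v)\leq H(u,v)$ for all $u,v$. Its degree sequence is $d(G)=(d_v(G))_{v\in V}$.

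\vskip.2cm\noindent{\bf Degree Sequence Optimization.}
The input consists of $H$ and functions $f_v:\{0,\dots,\Delta\}\to\Z$ for $v\in V$. Minimize $\sum_{v\in V}f_v(d_v(G))$ over $G\subseteq H$.

\vskip.2cm
Functions are given by tables, and adding or comparing their values counts as one step. Line sum optimization is the case $H=K_{m,n}$. Other bipartite $H$ give nonnegative integer matrices with upper bounds on the entries, and in particular with prescribed zeros. For instance, take $4\times4$ $(0,1)$-matrices whose lower right $2\times2$ block must vanish, with all $f_i(x)=|(x-1)(x-3)|$ and all $g_j(x)=|x-2|$. The minimum is $0$, attained by
$$A=\left(\begin{array}{cc|cc}1&0&1&1\\0&1&1&1\\ \hline 1&0&0&0\\0&1&0&0\end{array}\right)\ .$$

Vertices $u,v$ are {\em twins} if $H(u,w)=H(v,w)$ for all $w\neq u,v$. This is an equivalence relation, and its number of classes is the {\em neighborhood diversity} of $H$ \cite{Lam}. In the example it is four. Our first result solves the uniform problem for any fixed number of classes.

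\begin{theorem}\label{uniform}
Suppose $V$ is partitioned into $k$ sets, each consisting of pairwise twins that share the same function. Then degree sequence optimization can be solved in time $N^{O(k)}$.
\end{theorem}

So the problem is polynomial whenever the neighborhood diversity and the number of distinct functions are bounded. This covers complete multipartite graphs with a fixed number of parts, complete split graphs, and integer matrices whose entry bounds are constant on each block of a grid with a fixed number of blocks.

A {\em chain} is a linearly ordered set of pairwise twins. Given a partition of $V$ into chains, call a vector in $\Z^V$ {\em monotone} if it is nonincreasing along every chain, and call $G$ monotone if $d(G)$ is. Our main theorem puts no restriction on the functions.

\begin{theorem}\label{monotone}
Given a multigraph $H$, a partition of $V$ into $k$ chains, and arbitrary functions $f_v$, a monotone $G\subseteq H$ minimizing $\sum_v f_v(d_v(G))$ can be found in time $N^{O(k)}$. The same holds if the number of edges of $G$ is prescribed.
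\end{theorem}

To deduce Theorem \ref{uniform}, order each of its $k$ sets arbitrarily. Permutations within the sets are automorphisms of $H$ that preserve the objective, so some optimal subgraph is monotone.

The two theorems of Kouteck\'y and Onn \cite{KO} are the case $H=K_{m,n}$, $k=2$ of Theorems \ref{uniform} and \ref{monotone}. For this graph we also have a much faster algorithm.

\begin{theorem}\label{fast}
Let the rows and the columns be partitioned into ordered sets $C_1,\dots,C_k$, each containing only rows or only columns. Line sum optimization over the matrices that are monotone along these chains can be solved in time
$$O\Big(k\,mn\min\{m,n\}\prod_{a=1}^k(|C_a|+1)\Big)\ .$$
This is $O((m+n)^{k+3})$ for fixed $k$, and $O(m^2n^2\min\{m,n\})$ for $k=2$.
\end{theorem}

The running time of \cite{KO} is stated in \cite{OnnEnum} as $O(m^5n^4)$, so for square matrices the exponent drops from $9$ to $5$. Next we show that the dependence on $k$ leaves little room for improvement. As usual, ETH and SETH denote the exponential time hypothesis and its strong form.

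\begin{theorem}\label{seth}
Fix $k\geq5$ and $\varepsilon>0$. Under SETH, the problem of Theorem \ref{fast} with at most $k$ chains cannot be solved in time $O((m+n)^{k-2-\varepsilon})$.
\end{theorem}

In particular, under SETH the exponent in Theorem \ref{monotone} must grow linearly with $k$. For the uniform problem our lower bound is weaker by a logarithmic factor. A {\em Ferrers graph} is a simple bipartite graph in which the neighborhoods of the vertices on one side are nested.

\begin{theorem}\label{whard}
Each of the following problems is W[1]-hard with parameter $k$, and under ETH cannot be solved in time $F(k)N^{o(k/\log k)}$ for any function $F$.
\begin{enumerate}
\item Line sum optimization, where $k$ is the number of distinct row functions plus the number of distinct column functions.
\item Degree sequence optimization over Ferrers graphs with one function common to all vertices, where $k$ is the neighborhood diversity. For unbounded $k$ this problem is NP-hard.
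\end{enumerate}
\end{theorem}

Ferrers graphs have bounded clique-width. So, unless P$=$NP, Theorem \ref{uniform} does not extend from bounded neighborhood diversity to bounded clique-width, even for a single function.

\vskip.2cm
The closest earlier work is \cite{KO}, which extends the treatment of prescribed row sums in \cite{OnnLine}, and the algorithm of \cite{DLMO} for $K_n$ with identical functions, which is the case $H=K_n$, $k=1$ here. Faster algorithms for the uniform problem over $K_n$ and $K_{2,n}$ appear in \cite{OnnEnum}. Arbitrary functions can be handled over bipartite graphs with one side of fixed size \cite{DO} and over graphs of bounded treewidth \cite{OnnTW}. Arbitrary graphs can be handled if all functions are convex \cite{AS,DO} or all are concave \cite{OnnConc}. It was conjectured in \cite{KO} that arbitrary functions are also tractable over $K_{m,n}$ and $K_n$, but Onn \cite{OnnHard} recently proved both problems NP-hard. Our lower bounds use a penalty device from his proof. For bipartite graphs that need not be complete, W[1]-hardness in the size of one side was shown in \cite{GKSSY}.

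As in \cite{DLMO,KO}, our algorithms compute a shortest path whose vertices record partial sums of degrees. Those papers rest on the criteria of Erd\H{o}s--Gallai and Ryser, which are specific to $K_n$ and $K_{m,n}$. The main new ingredient here is Lemma \ref{peel}, which supplies a replacement for these criteria for every $H$.

\section{Proofs}

Fix $H$ and chains $C_1,\dots,C_k$ partitioning $V$. A {\em prefix} is an initial segment of a chain. For $y\in\Z^V$ and $P\subseteq V$ put $y(P):=\sum_{v\in P}y_v$, and let $\one_v$ be the unit vector of $v$. We write $y\preceq z$ if $y(P)\leq z(P)$ for every prefix $P$ and $y(C_a)=z(C_a)$ for every $a\in[k]$. For monotone vectors this is majorization on each chain, but we use the relation for all vectors.

The first lemma is the classical argument by unit transfers, see \cite{Kra,MOA}, applied to twins.

\begin{lemma}\label{transfer}
Let $G\subseteq H$, and let $d\in\{0,\dots,\Delta\}^V$ be monotone with $d\preceq d(G)$. Then $H$ has a subgraph with degree sequence $d$, and it can be computed from $G$ in time polynomial in $N$.
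\end{lemma}

\begin{proof}
Put $z:=d(G)$ and suppose $z$ and $d$ differ on some chain. Let $u$ be its first vertex with $z_u\neq d_u$, so that $z_u>d_u$. The totals on the chain agree, so it has a first vertex $v$ with $z_v<d_v$, and $v$ comes after $u$. Then $z_u>d_u\geq d_v>z_v$, and hence $G(u,w)>G(v,w)$ for some $w\neq u,v$. Replace one edge $uw$ by an edge $vw$. The result is a subgraph, since
$$G(v,w)+1\leq G(u,w)\leq H(u,w)=H(v,w)\ .$$
The only prefixes $P$ whose sum changes are those containing $u$ but not $v$. Their sum drops by one, and they had $z(P)>d(P)$ by the choice of $u$ and $v$. So $d\preceq d(G)$ still holds, while $\sum_w|d_w(G)-d_w|$ has dropped by two. After at most $|V|\Delta$ such steps we have $d(G)=d$.
\end{proof}

It therefore suffices to generate subgraphs that are maximal with respect to $\preceq$. In $K_n$, every degree sequence is majorized by that of a threshold graph \cite{RG}, and a threshold graph can be dismantled by repeatedly deleting a dominating or an isolated vertex \cite{MP}. We show that such a dismantling exists in every $H$, once we exempt at most $2k$ vertices at each step.

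Let $U\subseteq V$. The first vertex of a nonempty set $U\cap C_a$ is a {\em head} of $U$, and its last vertex is a {\em tail} of $U$. The {\em interior} $U^\circ$ consists of the vertices of $U$ that are neither heads nor tails. Given $G\subseteq H$, a head $v$ is {\em full} if $G(v,w)=H(v,w)$ for all $w\in U^\circ$, and a tail $v$ is {\em empty} if $G(v,w)=0$ for all $w\in U^\circ$. We call $G$ {\em peelable} if every nonempty $U\subseteq V$ has a full head or an empty tail.

\begin{lemma}\label{peel}
For every $G_0\subseteq H$ there is a peelable $G\subseteq H$ with $d(G_0)\preceq d(G)$.
\end{lemma}

\begin{proof}
Among the subgraphs $G$ with $d(G_0)\preceq d(G)$ choose one maximizing
$$\Phi(G):=\sum_{P\text{ a prefix}}\ \sum_{v\in P}d_v(G)\ .$$
Suppose some nonempty $U$ has no full head and no empty tail. Then $U^\circ\neq\emptyset$. Let $X$ be the set of heads and tails of $U$ in those chains that meet $U^\circ$. No vertex of $X$ is both a head and a tail, so we may put $\epsilon(v):=1$ for heads and $\epsilon(v):=-1$ for tails in $X$. Define maps $w:X\to U^\circ$ and $\pi:X\to X$ as follows.
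\begin{itemize}
\item For a head $v$, choose $w(v)\in U^\circ$ with $G(v,w(v))<H(v,w(v))$. Let $\pi(v)$ be the tail of $U$ in the chain of $w(v)$.
\item For a tail $v$, choose $w(v)\in U^\circ$ with $G(v,w(v))>0$. Let $\pi(v)$ be the head of $U$ in the chain of $w(v)$.
\end{itemize}
As $X$ is finite and nonempty, $\pi$ has a cycle $Z\subseteq X$. Obtain $G'$ from $G$ by adding $\epsilon(v)$ to the multiplicity of the pair $\{v,w(v)\}$ for each $v\in Z$. These pairs are distinct, because $v$ is the only member of its pair outside $U^\circ$. Hence $G'\subseteq H$. Since $\pi$ permutes $Z$ and $\epsilon(\pi(v))=-\epsilon(v)$,
$$d(G')-d(G)=\sum_{v\in Z}\epsilon(v)\big(\one_{w(v)}+\one_v\big)
=\sum_{v\in Z}\epsilon(v)\big(\one_{w(v)}-\one_{\pi(v)}\big)\ .$$
The vertices $w(v)$ and $\pi(v)$ lie in the same chain. If $\epsilon(v)=1$ then $w(v)$ strictly precedes $\pi(v)$, and if $\epsilon(v)=-1$ then $\pi(v)$ strictly precedes $w(v)$. So every term of the last sum moves one unit to an earlier vertex of the same chain. Thus $d(G)\preceq d(G')$ and $\Phi(G')>\Phi(G)$, contradicting the choice of $G$.
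\end{proof}

Together, the lemmas say that a monotone $d\in\{0,\dots,\Delta\}^V$ is the degree sequence of a subgraph if and only if $d\preceq d(G)$ for some peelable $G$. We turn this criterion into an algorithm.

\vskip.2cm\noindent{\bf Theorem \ref{monotone}.}
{\em Given a multigraph $H$, a partition of $V$ into $k$ chains, and arbitrary functions $f_v$, a monotone $G\subseteq H$ minimizing $\sum_v f_v(d_v(G))$ can be found in time $N^{O(k)}$. The same holds if the number of edges of $G$ is prescribed.}

\begin{proof}
We construct an acyclic directed graph $D$ with lengths on its arcs. A path in $D$ deletes the vertices of $V$ one at a time. As it does so, it builds a subgraph $G$ and a monotone vector $d\preceq d(G)$, and its length is $\sum_vf_v(d_v)$.

The vertices of $D$, called {\em states}, are the tuples
$$\big(U,\ \lambda,\ (\underline d_a,\overline d_a,\sigma_a,\tau_a)_{a\in[k]}\big)$$
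of the following form. The set $U\subseteq V$ meets each chain in an interval, possibly empty. The map $\lambda:U\to\{0,\dots,\Delta\}$ is constant on each $U^\circ\cap C_a$. The other entries are integers with $0\leq\underline d_a\leq\overline d_a\leq\Delta$ and $0\leq\sigma_a,\tau_a\leq|V|\Delta$. Here $U$ is the set of remaining vertices, and $\lambda(w)$ counts the edges of $G$ from $w$ to deleted vertices. The bounds $\underline d_a,\overline d_a$ keep $d$ monotone, and $\sigma_a,\tau_a$ record the slack in $d\preceq d(G)$ at the two ends of $C_a$.

The {\em initial} state has $U=V$, $\lambda=0$, and $\overline d_a=\Delta$, $\underline d_a=\sigma_a=\tau_a=0$ for all $a$. A state is {\em final} if $U=\emptyset$ and $\sigma_a=\tau_a$ for all $a$. An arc leaving a state is specified by three choices:
\begin{enumerate}
\item a chain $C_a$ meeting $U$, and either a {\em front step}, in which $v$ is the head of $U$ in $C_a$, or a {\em back step}, in which $v$ is the tail of $U$ in $C_a$;
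\item integers $0\leq x_w\leq H(v,w)$ for $w\in U\setminus\{v\}$, where for all $w\in U^\circ$ we require $x_w=H(v,w)$ in a front step and $x_w=0$ in a back step;
\item an integer $d_v$ with $\underline d_a\leq d_v\leq\overline d_a$.
\end{enumerate}
Put $z_v:=\lambda(v)+\sum_wx_w$. The new tuple is obtained by deleting $v$ from $U$, adding $x_w$ to $\lambda(w)$ for each remaining $w$, and setting
\begin{align*}
\overline d_a&:=d_v\ ,&\sigma_a&:=\sigma_a+z_v-d_v&&\text{in a front step,}\\
\underline d_a&:=d_v\ ,&\tau_a&:=\tau_a+d_v-z_v&&\text{in a back step.}
\end{align*}
The new $\lambda$ is again constant on the interior vertices of each chain. Indeed, $(U\setminus\{v\})^\circ\subseteq U^\circ$, and $H(v,w)$ has the same value for all $w\neq v$ in one chain. We include the arc, with length $f_v(d_v)$, if all new entries lie in their ranges.

Consider a sequence of such steps from the initial state to $U=\emptyset$, ignoring for the moment the ranges of $\sigma_a$ and $\tau_a$. It defines a vector $d$. It also defines $G\subseteq H$, where $G(v,w)$ is the number $x_w$ chosen at the deletion of $v$, if $v$ is deleted before $w$. By induction $\lambda$ has the meaning described above. So $\lambda\leq\Delta$ throughout, and $z=d(G)$.

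The vector $d$ is monotone. To see this, let $u$ precede $v$ in $C_a$. If $u$ is deleted first, this happens in a front step, and $\overline d_a\leq d_u$ from then on. If $v$ is deleted first, this happens in a back step, and $\underline d_a\geq d_v$ from then on. In both cases $d_u\geq d_v$.

The vertices of $C_a$ deleted in front steps form a prefix $P_a$. The successive values of $\sigma_a$ are the numbers $z(P)-d(P)$ for the prefixes $P\subseteq P_a$. The successive values of $\tau_a$ are the numbers $d(C_a\setminus P)-z(C_a\setminus P)$ for the prefixes $P\supseteq P_a$ of $C_a$. So the last values of $\sigma_a$ and $\tau_a$ agree exactly when $d(C_a)=z(C_a)$, and in that case the values of $\tau_a$ are the numbers $z(P)-d(P)$ for $P\supseteq P_a$. None of these numbers exceeds $|V|\Delta$. We conclude that
\begin{equation}\label{path}
\text{the steps form a path in $D$ ending at a final state}\quad\Longleftrightarrow\quad d\preceq d(G)\ .
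\end{equation}

By \eqref{path} and Lemma \ref{transfer}, every path from the initial state to a final state yields a monotone subgraph whose objective value is the length of the path.

Conversely, let $G_0\subseteq H$ be monotone, and let $G$ be as in Lemma \ref{peel}. Starting from $U=V$, repeatedly delete a full head by a front step or an empty tail by a back step, choosing $x_w:=G(v,w)$ and $d_v:=d_v(G_0)$. The second choice is legal by the definition of full and empty, and the third because $G_0$ is monotone. By \eqref{path} we obtain a path to a final state, and its length is the objective value of $G_0$.

So a shortest path from the initial state to a final state solves the problem. A state is described by $O(k)$ integers between $0$ and $N^2$, since $\lambda$ needs only three numbers per chain. At most $2kN^{2k}$ arcs leave a state, since at most $2k-1$ of the $x_w$ are free. Hence $D$ can be built and searched in time $N^{O(k)}$. To prescribe the number of edges, let each state also record the sum of the $d_v$ chosen so far, and require this sum to be twice the prescribed number in final states. If no final state is then reachable, no such subgraph exists.
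\end{proof}

\begin{example}\rm
Let $H=K_{3,3,3}$ with chains $(a_1,a_2,a_3)$, $(b_1,b_2,b_3)$, $(c_1,c_2,c_3)$. Let $G_0$ consist of the triangle $a_1b_1c_1$ and the hexagon $a_2b_3c_2a_3b_2c_3$, so that the degrees on each chain are $(2,2,2)$. The set $U=V$ has interior $\{a_2,b_2,c_2\}$, no full head, and no empty tail. In Lemma \ref{peel} we may take the cycle
$$a_1\to b_3\to c_1\to a_3\to b_1\to c_3\to a_1\ .$$
It adds the edges $a_1b_2,c_1a_2,b_1c_2$ and removes $b_3c_2,a_3b_2,c_3a_2$, giving degrees $(3,2,1)$ on each chain. The same operation with $b$ and $c$ interchanged then gives a graph $G$ with degrees $(4,2,0)$. A path in $D$ that builds $G$ and $d=d(G_0)$ first deletes $a_3,b_3,c_3$ by back steps, raising each $\tau$ to $2$. It then deletes $a_1,b_1,c_1$ by front steps, raising each $\sigma$ to $2$. Deleting $a_2,b_2,c_2$ changes no slack, so the path ends at a final state.
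\end{example}

For $H=K_{m,n}$ a single slack variable suffices for all chains, by the Gale--Ryser theorem \cite{Rys}.

\begin{proposition}\label{Ryser}
Let $r\in\{0,\dots,n\}^m$ and $c\in\{0,\dots,m\}^n$. Let $r'_1\geq\cdots\geq r'_m$ be the entries of $r$ in sorted order, and put $s_h:=|\{j:c_j\geq h\}|$. Some $(0,1)$-matrix has row sums $r$ and column sums $c$ if and only if $\sum_{i=1}^h(s_i-r'_i)\geq0$ for all $h\in[m]$, with equality for $h=m$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{fast}]
Transposing if needed, assume $n\leq m$. We assign sums to the lines one at a time, going forward along row chains and backward along column chains. The states are the integer triples $(p,x,\sigma)$ with $p\in\prod_a\{0,\dots,|C_a|\}$, $0\leq x\leq n$ and $0\leq\sigma\leq mn$. Here $p_a$ counts the assigned lines of $C_a$. Let $h(p)$ be the number of assigned rows and $s(p)$ the number of unassigned columns. From $(p,x,\sigma)$ we include the following arcs, whenever the target is a state:
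\begin{enumerate}
\item an arc to $(p,x-1,\sigma)$ of length $0$;
\item for a row chain $C_a$ with next row $i$, an arc to $(p+\one_a,\,x,\,\sigma+s(p)-x)$ of length $f_i(x)$, which assigns $r_i:=x$;
\item for a column chain $C_a$ with next column $j$, an arc to $(p+\one_a,\,x,\,\sigma)$ of length $g_j(h(p))$, which assigns $c_j:=h(p)$.
\end{enumerate}

Consider a path from $(0,n,0)$ to $((|C_a|)_{a\in[k]},0,0)$. Along it $x$ never increases and $h(p)$ never decreases. So $r$ and $c$ are monotone along the chains, and the $h$-th row to be assigned receives $r'_h$. At that moment the unassigned columns are exactly those that receive a sum of at least $h$, so $s(p)=s_h$. Hence $\sigma=\sum_{i\leq h}(s_i-r'_i)$ after $h$ rows. By Proposition \ref{Ryser} some matrix has line sums $r,c$, and its objective value is the length of the path.

Conversely, take a monotone matrix. Merge the row chains into one list with nonincreasing sums, and the reversed column chains into one list with nondecreasing sums. Assign the lines in these orders, lowering $x$ as needed, and treating the columns of sum $h$ when exactly $h$ rows have been assigned. By Proposition \ref{Ryser}, $\sigma$ stays in $\{0,\dots,mn\}$ and ends at $0$. This gives a path of the above kind with the line sums of the matrix.

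The directed graph is acyclic, has $(n+1)(mn+1)\prod_a(|C_a|+1)$ vertices, and has outdegree at most $k+1$. So a shortest path is found within the stated time. A matrix with the resulting line sums is obtained from the usual flow network, see \cite{KO}, by at most $mn$ augmentations in total time $O(m^2n^2)$. This is also within the bound, since $\prod_a(|C_a|+1)\geq mn$.
\end{proof}

\section{Lower Bounds}

Fix integer column weights $w_1\leq\cdots\leq w_n$. Call a $(0,1)$-matrix {\em packed} if no row has a $0$ in one column and a $1$ in a column of strictly larger weight. The next lemma is the device of Onn \cite{OnnHard}, who takes $w_j=j$. We also need to allow equal weights.

\begin{lemma}\label{packed}
Given lists $R_i\subseteq\{0,\dots,n\}$ for $i\in[m]$ and $K_j\subseteq\{0,\dots,m\}$ for $j\in[n]$, put
$$f_i(x):=\chi(x\notin R_i)-(w_1+\cdots+w_x)\ ,\qquad g_j(y):=\chi(y\notin K_j)+w_jy\ ,$$
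where $\chi$ is $1$ if its argument holds and $0$ otherwise. Every $A\in\{0,1\}^{m\times n}$ has nonnegative objective value. The value is $0$ if and only if $A$ is packed and every line sum lies in its list.
\end{lemma}

\begin{proof}
The value equals the number of violated lists plus
$\sum_i\big(\sum_jw_jA_{i,j}-\sum_{j\leq r_i(A)}w_j\big)$.
The $i$-th term compares the weight of the ones in row $i$ with the least possible weight of $r_i(A)$ columns. So all terms are nonnegative, and they all vanish exactly when $A$ is packed.
\end{proof}

For Theorem \ref{seth} we use a result of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}.

\begin{proposition}\label{subset}
Under SETH, for every $\eta>0$ there is $\delta>0$ such that subset sum with $q$ positive integers and target $T$ cannot be solved in time $O(T^{1-\eta}2^{\delta q})$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{seth}]
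Put $\ell:=k-2\geq3$. We first encode the following vector problem: given $a^1,\dots,a^q\in\Z^\ell$ with all entries at least $2$, and a nonnegative $b\in\Z^\ell$, decide whether $\sum_py_pa^p=b$ for some $y\in\{0,1\}^q$. Put
$$m:=\sum_{p=1}^q\Big(1+\sum_{t=1}^\ell a^p_t\Big)\ .$$
We may assume $\sum_tb_t\leq m$, as otherwise the answer is no.

We form a sequence of {\em slots} $h=1,\dots,L$. Each slot has a color in $\{0,\dots,\ell\}$, a pair $(\alpha_h,\beta_h)$, and an affine function $x_h(y)$. For $p=1,\dots,q$ in turn we append a group of $2\ell+2$ slots: an opening slot, then two slots for each $t=1,\dots,\ell$ in turn, and then a closing slot.
$$\begin{array}{l|c|c|c}
\text{slot}&\text{color}&(\alpha_h,\beta_h)&x_h(y)\\ \hline
\text{opening}&0&(1,\,0)&1-y_p\\
\text{first for }t&t&(a^p_t-1,\,1)&a^p_t\,y_p\\
\text{second for }t&0&(1,\,a^p_t-1)&a^p_t\,(1-y_p)\\
\text{closing}&0&(0,\,1)&y_p
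\end{array}$$
Note that $\sum_hx_h(y)=m$ for all $y$. For $x\in\Z^L$ define
$$z_h(x):=x_h+\cdots+x_L\ ,\qquad z_{L+1}(x):=0\ ,\qquad S_h(x):=\alpha_hz_h(x)+\beta_hz_{h+1}(x)\ .$$
Let $x^0:=x(0)$. We claim that for nonnegative $x\in\Z^L$,
\begin{equation}\label{bands}
S_h(x)=S_h(x^0)\text{ for all }h\quad\Longleftrightarrow\quad x=x(y)\text{ for some }y\in\{0,1\}^q\ .
\end{equation}
Indeed, with $e_h:=z_h(x)-z_h(x^0)$, the left side reads $\alpha_he_h+\beta_he_{h+1}=0$ for all $h$. Since $a^p_t\geq2$, the equations of group $p$ hold exactly when the values of $e$ on this group and at the next index are
$$0,\ \ y_p,\ \ (1-a^p_1)y_p,\ \ y_p,\ \ (1-a^p_2)y_p,\ \ \dots,\ \ (1-a^p_\ell)y_p,\ \ y_p,\ \ 0$$
for some integer $y_p$. As $x_h-x^0_h=e_h-e_{h+1}$ and $e_{L+1}=0$, all the equations hold exactly when $x=x(y)$ for some $y\in\Z^q$. Nonnegativity at the opening and closing slots forces $y\in\{0,1\}^q$. This proves \eqref{bands}.

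Now we define the matrix instance. The columns are divided into consecutive {\em bands}, where band $h$ has $\alpha_h+\beta_h$ columns, all of weight $h$. Thus $n=2m$. Choose integers $\gamma_j$ that, within each band $h$, differ by at most one and add up to $S_h(x^0)$. Then $0\leq\gamma_j\leq m$, and we put $K_j:=\{\gamma_j\}$. There are $b_t$ rows of color $t$ for each $t\in[\ell]$, and the rest of the $m$ rows have color $0$. Put
$$\rho_h:=\alpha_h+\sum_{h'<h}(\alpha_{h'}+\beta_{h'})\ .$$
The list of a row consists of the numbers $\rho_h$ over the slots $h$ of its color. The functions are those of Lemma \ref{packed}. The rows of each color form a chain, and the columns, ordered by nonincreasing $\gamma_j$, form one more. So there are at most $\ell+2=k$ chains.

In a packed matrix, a row of sum $\rho_h$ fills the bands before $h$, has $\alpha_h$ ones in band $h$, and vanishes after it. Suppose the rows of a packed matrix are assigned to slots, with slot $h$ receiving $x_h$ rows, each of sum $\rho_h$. Then the number of ones in band $h$ is
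$$\alpha_hx_h+(\alpha_h+\beta_h)z_{h+1}(x)=S_h(x)\ .$$

If a matrix has value $0$, assign each row $i$ to a slot $h$ of its color with $\rho_h=r_i$. The column lists give $S_h(x)=S_h(x^0)$ for all $h$. So $x=x(y)$ with $y\in\{0,1\}^q$ by \eqref{bands}, and counting the rows of color $t$ gives $\sum_py_pa^p_t=b_t$.

Conversely, let $y$ solve the vector problem. Then the rows can be assigned to slots of their own color, with $x_h(y)$ rows in slot $h$. Give each row in slot $h$ ones in its first $\rho_h$ positions. By \eqref{bands}, band $h$ contains $S_h(x^0)$ ones. While two columns in a band have sums differing by at least two, move a $1$ within some row from the fuller column to the other. This lowers $\sum_jc_j^2$, preserves the row sums, and keeps the matrix packed. At the end, permute the columns within bands so that $c_j=\gamma_j$, and sort the rows within colors. The result is a monotone matrix of value $0$. So the vector problem has a solution exactly when the optimal value is $0$.

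Finally, take a subset sum instance with $q$ numbers, which we may assume are at most $T$. Put $B:=\lfloor T^{1/\ell}\rfloor+1$, write each number with $\ell$ digits in base $B$, and obtain $a^p$ by adding $2$ to each digit of the $p$-th number. A subset has sum $T$ if and only if the sum $b'$ of its digit vectors satisfies $\sum_tb'_tB^{t-1}=T$. At most $q^\ell$ vectors $b'\in\{0,\dots,qB-1\}^\ell$ satisfy this equation, since each entry is determined modulo $B$ by the earlier ones. To fix also the size $u$ of the subset, we modify the first coordinate, adding $M:=q(B+2)$ to every $a^p_1$. For each such $b'$ and each $u\in[q]$ we take the target
$$b:=b'+2u(1,\dots,1)+uM\one_1\ .$$
Both $b'_1+2u$ and any sum of unmodified first entries lie in $\{0,\dots,M-1\}$. Hence $\sum_py_pa^p=b$ holds exactly when the subset given by $y$ has size $u$ and digit sum $b'$.

So subset sum reduces to at most $q^{\ell+1}$ matrix instances with $m+n=O(q^2B)$. Each is described by $O((m+n)^2)$ integers of $O(\log(m+n))$ bits. We may assume $\varepsilon\leq1$, so that $\ell-\varepsilon\geq2$. An algorithm with running time $O((m+n)^{\ell-\varepsilon})$ would then solve subset sum in time $q^{O(1)}T^{1-\varepsilon/\ell}(\log T)^{O(1)}$. This contradicts Proposition \ref{subset} with $\eta=\varepsilon/(2\ell)$.
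\end{proof}

For Theorem \ref{whard} we reduce from {\em partitioned subgraph isomorphism}. The input is a graph $\Gamma$ with $e$ edges and no isolated vertices, a graph $\Gamma'$ on $[\nu]$, and a partition of $[\nu]$ into sets $X_p$ indexed by the vertices of $\Gamma$. The question is whether there are $a_p\in X_p$ such that $a_pa_q$ is an edge of $\Gamma'$ for every edge $pq$ of $\Gamma$. For complete $\Gamma$ this is the multicolored clique problem, which gives the first assertion below, see \cite{Cyg}. The second is due to Marx \cite{Marx}.

\begin{proposition}\label{psi}
Partitioned subgraph isomorphism is NP-hard, and is W[1]-hard with parameter $e$. Under ETH it cannot be solved in time $F(\Gamma)\nu^{o(e/\log e)}$ for any function $F$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{whard}]
For each part we give a polynomial time reduction from partitioned subgraph isomorphism with $k=O(e)$. The theorem then follows from Proposition \ref{psi}.

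\vskip.2cm\noindent{\em Part 1.}
We pass through a circulation problem, using the familiar encoding of a number together with its square, compare \cite{ALW}. Put $\varphi(a):=a+(2e\nu+1)a^2$. A sum of at most $2e$ terms $\varphi(a_i)$ with $a_i\in[\nu]$ determines both $\sum a_i$ and $\sum a_i^2$. Form a network whose nodes are the vertices of $\Gamma$, the edges of $\Gamma$, and a new node $o$. Its arcs, with their lists of allowed flow values, are as follows:
\begin{itemize}
\item $o\to p$ for each vertex $p$, with list $\{d_p(\Gamma)\varphi(a):a\in X_p\}$;
\item $p\to pq$ for each edge $pq$ and each of its ends $p$, with list $\{\varphi(a):a\in[\nu]\}$;
\item $pq\to o$ for each edge $pq$, with list $\{\varphi(a)+\varphi(b):ab\text{ an edge of }\Gamma'\}$.
\end{itemize}
A solution $(a_p)$ gives a circulation respecting the lists, with flow $\varphi(a_p)$ on each arc leaving $p$. Conversely, take such a circulation and let $d_p(\Gamma)\varphi(a_p)$ be the flow on $o\to p$. The numbers encoded on the arcs leaving $p$ have mean $a_p$ and mean square $a_p^2$, so all of them equal $a_p$. Conservation at $pq$ gives an edge $ab$ of $\Gamma'$ with $a+b=a_p+a_q$ and $a^2+b^2=a_p^2+a_q^2$. Hence $\{a_p,a_q\}=\{a,b\}$, and $(a_p)$ is a solution.

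Number the arcs $h=1,\dots,L$, where $L\leq5e$, and let $\Lambda_h$ be the list of arc $h$. Put $W:=2e\varphi(\nu)$, which bounds all list entries. We apply Lemma \ref{packed} with $m:=LW$, $n:=2L-1$ and $w_j:=j$. The column lists are
$$K_{2h-1}:=(L-h)W+\Lambda_h\quad(h\in[L])\ ,\qquad K_{2h}:=\{(L-h)W\}\quad(h\in[L-1])\ .$$
Each node $u$ owns $W\deg^+(u)$ rows, where $\deg^+$ is the outdegree. These rows have the list
$$\{2h-1:\text{arc $h$ enters $u$}\}\cup\{2h-2:\text{arc $h$ leaves $u$}\}\ .$$
Every number in $\{0,\dots,n\}$ lies in the list of exactly one node, and there are $O(e)$ distinct functions.

In a packed matrix, $c_j$ is the number of rows with sum at least $j$. Setting $c_0:=m$ and $c_{2L}:=0$, there are $c_j-c_{j+1}$ rows of sum $j$. So the column lists are respected exactly when, for some $x_h\in\Lambda_h$, there are $x_h$ rows of sum $2h-1$ and $W-x_h$ rows of sum $2h-2$ for every $h$. These sums can be distributed among the rows in accordance with the row lists exactly when every node $u$ satisfies
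$$\sum_{h\text{ enters }u}x_h+\sum_{h\text{ leaves }u}(W-x_h)=W\deg^+(u)\ ,$$
that is, when $x$ is a circulation. Hence the optimal value is $0$ if and only if the given instance has a solution.

\vskip.2cm\noindent{\em Part 2.}
Take any line sum instance, such as the one just built. Label the distinct row functions and then the distinct column functions as $f^1,\dots,f^k$, and say that a line has {\em type} $a$ if its function has label $a$. Adding constants, assume all functions are nonnegative. Let $M$ exceed the sum, over all lines, of the maxima of their functions. Put $Q:=m+n+1$.

Extend $K_{m,n}$ to a graph $H$ by adding $kQ$ numbered new vertices on each side, and joining every old vertex of type $a$ to the first $aQ$ new vertices on the opposite side. The neighborhoods of the new rows are nested sets of old columns. The neighborhoods of the old rows are nested and contain all old columns. So $H$ is a Ferrers graph. It has at most $3k$ twin classes, since old vertices of one type are twins, and the new vertices on each side form $k$ consecutive groups of $Q$ twins.

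Define one nonnegative function $f$ as follows. Put $f(x):=M(Q-x)$ for $0\leq x<Q$, put $f(aQ+y):=f^a(y)$ for $a\in[k]$ and $y$ in the domain of $f^a$, and put $f:=0$ elsewhere. New vertices have degree less than $Q$ in $H$. Let $M_0$ be the sum of $f(d_v(H))$ over the new vertices $v$. A subgraph that misses a new edge has value at least $M_0+M$. A subgraph that contains all new edges has value $M_0$ plus the line sum objective of its restriction to $K_{m,n}$, which is less than $M_0+M$. So the optimal values of the two instances differ by exactly $M_0$.
\end{proof}

\end{document}
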